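# Conformal Prediction Sets for Hierarchical and Partially Ordered Labels: The Price of Unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

Unimodal models make conformal prediction sets contiguous when the labels lie on a line. Many label spaces are instead hierarchies, cycles or partial orders, where one wants sets that are connected in a label graph. We ask how much accuracy an output layer must give up to make an arbitrary classifier unimodal on such a graph. The answer is governed by the size $s$ of the graph's largest minimal separator. We construct a continuous, polynomial-time layer that multiplies total variation error by at most $s+2$, whatever the number and sizes of the classes. This is optimal up to an additive constant in two senses. On every graph, for worst-case class sizes, continuous layers cannot beat $s-1$. Over all graphs with parameter $s$, polynomial-time layers cannot beat $s-2$ unless P = NP, even if they are discontinuous. We also give a 3-Lipschitz layer in total variation for trees, and an optimal 2-Lipschitz layer on logits for all graphs.

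## 1 Introduction

A prediction set is easier to use when it respects the structure of the labels. A shopper should see neighboring shoe sizes, a delivery forecast should be one window of the day, and a document should be assigned to one connected part of a topic hierarchy. Conformal prediction (CP) [2, 3] guarantees that a set contains the true label with a prescribed probability, but does not control its shape.

For linearly ordered labels, Dey, Merugu and Kaveri [1] control the shape through the model. Their method, COPOC, ends a network with a layer that outputs only unimodal distributions and can output every such distribution. The resulting sets are contiguous, and nearly minimal if the model is accurate. They leave open the extension to partial orders and hierarchies, and ask about consistency.

Both questions lead to the same issue: *can unimodality be enforced without destroying accuracy?* Suppose that estimation error splits a region of likely labels into two pieces. On a line there is one route between the pieces. On a graph there may be many, and a layer has to choose among them. We determine the cost of this choice. Our contributions are as follows.

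1. For every label graph, we construct a continuous, polynomial-time unimodal layer that amplifies error by at most $s+2$ (Theorem 2). It turns any consistent estimator of a unimodal truth into a consistent unimodal estimator, with connected and nearly minimal conformal sets (Theorem 1).
2. We show that continuity alone forces the factor $s-1$ (Theorem 5), and that efficiency alone forces $s-2$ unless P = NP (Theorem 6). With neither requirement, the factor 2 is always attainable.
3. We find an abrupt change between similar partial orders. For shoes with $m$ lengths and two widths, the factor is at most 4. With three widths, every continuous layer has factor at least $(m-1)/2$.
4. We obtain Lipschitz constants independent of the number of classes: 3 in total variation on trees, including the ordinal case, and 2 on logits for all graphs (Theorems 3 and 4).

## 2 Connected Conformal Prediction Set Problem

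**Notation:** The $K$ classes are the vertices of a connected graph $G=(\mathcal C,E)$. For a partial order, $G$ is its Hasse diagram. Class $v$ has a size $w_v>0$, such as the width of an age bracket, and $w(C)=\sum_{v\in C}w_v$. The choice $w\equiv1$ gives cardinality. We write $\|f\|=\sum_vw_v|f_v|$ and $f_+=\max(f,0)$.

Distributions are represented by densities in $\mathcal P=\{q\ge0:\|q\|=1\}$, so class $v$ has probability $w_vq_v$. For $p,q\in\mathcal P$,
$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|=\|(p-q)_+\|=\|(q-p)_+\|.$$

A vector $f$ is *unimodal* if every set $\{f\ge t\}$ induces a connected subgraph. The empty set counts as connected. On a path with $w\equiv1$, this is the definition in [1]. Equivalently, $m_f(a,b)\ge\min(f_a,f_b)$ for all $a,b$, where
$$m_f(a,b)=\max_{P:\ a\text{–}b\text{ path}}\ \min_{v\in P}f_v .$$

Let $\mathcal U\subseteq\mathcal P$ be the set of unimodal densities. A *unimodal layer* is a map $R:\mathcal P\to\mathcal U$. Its *amplification* $\mathrm{amp}(R)$ is the least $\lambda\in[0,\infty]$ such that
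$$\mathrm{TV}(Rq,p)\le\lambda\,\mathrm{TV}(q,p)\qquad\text{for all }q\in\mathcal P,\ p\in\mathcal U.\tag{1}$$
Here $q$ stands for an unconstrained prediction and $p$ for the truth. A layer with finite amplification fixes every member of $\mathcal U$, so it loses no representation ability. Choosing a nearest point of $\mathcal U$ gives amplification at most 2, by the triangle inequality. We seek layers that are also continuous, as network layers are, and efficiently computable.

For distinct non-adjacent $a,b$, a *minimal $a$–$b$ separator* is an inclusion-minimal subset of $\mathcal C\setminus\{a,b\}$ that meets every $a$–$b$ path. Let $s=s(G)$ be the largest cardinality of such a set over all pairs. On a complete graph every vector is unimodal, so we assume that $G$ is not complete. Then $s\ge1$.

## 3 Related Work

**Conformal Prediction.** Adaptive Prediction Sets (APS) [2] include labels in decreasing order of estimated probability. Contiguous sets for ordinal labels come from unimodal models [1] or from specialized scores [4, 5, 6], and [7] allows a bounded number of intervals. Hierarchical and structured methods [8, 9] restrict how a set is represented. We study the accuracy lost by imposing structure on the predicted distribution itself.

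**Unimodal Models.** Unimodal output layers may be parametric [10, 13] or non-parametric [1, 11, 12]. These constructions use a linear order. Graph structure can also be encouraged through the loss [14]. Unimodal regression is tractable on paths and trees [15, 16], but the best fit can jump when two modes compete. The shape-enforcing operators of [17] include quasi-convexification, with guarantees in the supremum norm. We know of no earlier characterization of (1).

**Techniques.** We use several existing ideas.

- The operator in Lemma 2 is grayscale reconstruction [18]. Theorem 4 combines it with the principle, familiar from topological simplification [19], that removing a feature costs half its persistence.
- The charging argument for Theorem 2 is of local-ratio type [20, 21].
- Theorem 3 uses excess mass [22], the stacking of its maximizers [23], and the link between order preservation and $L^1$ contraction [24].
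- The lower bounds use the KKM lemma [25] and the hardness of hypergraph covering [28].

Obstructions to continuous best approximation are known in other settings [26]. Lipschitz covering algorithms [27] use randomization, which our layers do not.

## 4 Solution Approach

We consider two questions: (i) what must a model satisfy to give small connected sets, and (ii) how can a layer deliver this? Complete proofs are in Appendix A.

### 4.1 Conformal Prediction Sets from Unimodal Models on Graphs

**Lemma 1.** *If $g$ is unimodal, the classes can be listed in non-increasing order of $g$ so that every prefix is connected.*

Let $x\mapsto g_x\in\mathcal U$ be a model fitted on separate data, and let $p_x$ be the true conditional density. With the order of Lemma 1 and an independent $U\sim\mathrm{Unif}[0,1]$ for each example, the APS score is
$$A(x,y,U)=\sum_{v\text{ before }y}w_vg_x(v)+U\,w_yg_x(y).$$
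Let $\hat\tau$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of $n$ calibration scores, or 1 if this index exceeds $n$. Put $\hat S(x)=\{y:A(x,y,U)\le\hat\tau\}$. Let $S^{oracle}_\alpha(x)$ be a set of least size, connected or not, with probability at least $1-\alpha$ under $p_x$.

**Theorem 1.** *The set $\hat S(x)$ is always connected, and it has marginal coverage at least $1-\alpha$ for exchangeable data. For i.i.d. data, let*
$$\eta(x)=\mathrm{TV}(g_x,p_x),\qquad \alpha'(x)=\alpha-\eta(x)-\mathbb E\eta(X)-\tfrac1n-\sqrt{\tfrac{\log(1/\beta)}{2n}}.$$
*With probability at least $1-\beta$ over calibration, every $x$ with $\alpha'(x)>0$ satisfies*
$$\mathbb E_U\,w(\hat S(x))\le w\big(S^{oracle}_{\alpha'(x)}(x)\big).$$

*Proof Sketch:* This adapts the arguments of [1, 2]. The score is uniform under the model, and prefixes have the least size for their model probability. □

It therefore suffices to obtain a unimodal model with small total variation error.

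### 4.2 A Unimodal Layer for Every Label Graph

We maintain a lower and an upper envelope of the input, and move them apart until a unimodal vector fits between them.

**Lemma 2.** *Suppose that $L\le H$ and*
$$m_H(a,b)\ge\min(L_a,L_b)\quad\text{for all }a,b.\tag{2}$$
*Then $\mathrm{Rec}(L,H)_v=\max_a\min\{L_a,m_H(a,v)\}$ is unimodal and lies between $L$ and $H$.*

To enforce (2) for one pair, we could raise $H$ along a cheapest path, but that choice is discontinuous. Raising $H$ along all paths is too expensive. The following operation avoids both problems.

Fix distinct non-adjacent $a,b$. For vertex lengths $c\ge0$ with $c_a=c_b=0$, let $\mathrm{dist}(c)$ be the least total length of an $a$–$b$ path. To *thin* $c$, start with $z=c$ and visit the vertices once in a fixed order. At $v$, set
$$z_v\leftarrow\mathrm{dist}(c)-\mathrm{dist}(z\text{ with }z_v\text{ replaced by }0).$$

**Lemma 3.** *The thinned vector $z$ is a continuous piecewise linear function of $c$. With $D=\mathrm{dist}(c)$:*

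*(a) $0\le z\le c$ and $\mathrm{dist}(z)=D$;*

*(b) $z=c$ along some $a$–$b$ path;*

*(c) $\sum_vz_v\le sD$.*

**Construction.** Fix $\kappa>0$. Given $q\in\mathcal P$, start with $L=H=q$. Process each non-adjacent pair $\{a,b\}$ once, in a fixed order, as follows.

1. Put $c_v(t)=w_v(t-H_v)_+$ for $v\notin\{a,b\}$, and $c_a(t)=c_b(t)=0$. Find the unique solution $t^*$ of
$$\kappa\,\mathrm{dist}(c(t))=\min\{w_a(L_a-t),\ w_b(L_b-t)\}.\tag{3}$$
2. Let $D=\mathrm{dist}(c(t^*))$, and let $z$ be the thinning of $c(t^*)$.
3. Decrease $L_a$ by $\kappa D/w_a$ and $L_b$ by $\kappa D/w_b$. Increase each $H_v$ by $z_v/w_v$.

Finally, put $g=\mathrm{Rec}(L,H)$ and output $R_\kappa q=g/\|g\|$.

**Theorem 2.** *For every $G$ and $w$, the map $R_\kappa$ is a continuous unimodal layer. It is piecewise linear before normalization, and computable in polynomial time on rational inputs. For all $q\in\mathcal P$ and $p\in\mathcal U$,*
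$$\max\{\mathrm{TV}(R_\kappa q,p),\ \mathrm{TV}(R_\kappa q,q)\}\le\max\{s+s/\kappa,\ 2\kappa+2\}\;\mathrm{TV}(q,p).$$
*In particular, $\mathrm{amp}(R_{s/2})\le s+2$. Without knowledge of $s$, one has $\mathrm{amp}(R_1)\le2\max(s,2)$.*

*Proof Sketch:* A unimodal $p$ is either at most $t^*$ at one of $a,b$, or above $t^*$ along a whole path between them. In both cases a definite share of the update moves an envelope toward $p$. The total movement of this kind is limited by the initial error. □

Apply $R_{s/2}$ to any model $q_x$ of a unimodal truth. Theorem 1 then holds with $\eta(x)\le(s+2)\mathrm{TV}(q_x,p_x)$. Consistency, convergence rates and uniform approximation in total variation all pass to the unimodal model.

### 4.3 Lipschitz Layers

Amplification compares an arbitrary input with a unimodal one. On hierarchies we can control every pair of inputs.

**Theorem 3.** *If $G$ is a tree, then for every $w$ there is a polynomial-time unimodal layer $R$ that fixes $\mathcal U$ and satisfies $\mathrm{TV}(Rq,Rq')\le3\,\mathrm{TV}(q,q')$ for all $q,q'\in\mathcal P$.*

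*Proof Sketch:* Stack the connected sets of greatest excess mass, and stop at the height where two disjoint sets could compete. Below that height the construction preserves order locally. □

On general graphs, a Lipschitz bound is available if error is measured uniformly on logits. This is a much stronger demand on the underlying model, since it requires relative accuracy on every class.

**Theorem 4.** *For $z\in\mathbb R^{\mathcal C}$, let*
$$h=\max_{a,b}\,[\min(z_a,z_b)-m_z(a,b)],\qquad \Lambda z=\mathrm{Rec}(z-h/2,\ z+h/2).$$
*On every graph, $\Lambda z$ is a nearest unimodal vector to $z$ in $\|\cdot\|_\infty$, and $\Lambda$ is 2-Lipschitz in this norm. On the 4-cycle, no retraction onto the unimodal vectors has a smaller Lipschitz constant.*

## 5 Optimality

We now ask whether another continuous layer, or another efficient one, could improve on Theorem 2.

### 5.1 Continuous Layers

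**Theorem 5.** *Let $S$ be a minimal $a$–$b$ separator with $k\ge2$ vertices, each of size 1. Let $A\ni a$ and $B\ni b$ be components of $G-S$, and let $N=\min\{w(A),w(B)\}$. Every continuous unimodal layer satisfies*
$$\mathrm{amp}(R)\ge\lambda_0:=\Big(\frac1{k-1}+\frac1N\Big)^{-1}.$$
*Consequently, for every graph,*
$$s-1\ \le\ \sup_w\ \inf_{R\text{ continuous}}\mathrm{amp}(R)\ \le\ s+2.$$

*Proof Sketch:* Make $A$ and $B$ likely, and vary the cost of joining them through each vertex of $S$. An accurate layer must avoid expensive vertices. The KKM lemma then gives an input at which it uses all of $S$ at once. □

### 5.2 Polynomial-Time Layers

**Theorem 6.** *Fix $k\ge4$ and $\lambda<k-2$. Unless P = NP, no polynomial-time algorithm with input $(G,w,q)$ computes a unimodal layer of amplification at most $\lambda$ on all graphs with $s(G)\le k$. Continuity is not assumed.*

*Proof Sketch:* Reconnecting a set of isolated likely labels can encode vertex cover in a $k$-uniform hypergraph. □

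### 5.3 Common Label Structures

Every vertex of a minimal separator is adjacent to both components $A$ and $B$. Contracting them gives a $K_{2,s}$ minor. Hence outerplanar graphs have $s\le2$. A tree with $j$ added edges has $s\le j+1$, since $K_{2,s}$ has $s-1$ independent cycles. In the $3\times m$ grid, the middle row is a minimal separator with $k=N=m$ when $w\equiv1$.

Table 1: Best amplification of a continuous layer.

| Labels | $s$ | Amplification |
|---|---|---|
| Ordinal scale or tree hierarchy | $1$ | $\le3$ |
| Cycle, such as hour of day | $2$ | $\le4$ |
| Hierarchy with $j$ cross-links | $\le j+1$ | $\le j+3$ |
| Product order $2\times m$ | $2$ | $\le4$ |
| Product order $3\times m$, $w\equiv1$ | $\ge m$ | $\ge(m-1)/2$ |

## 6 Validity of the Unimodality Assumption

Coverage and connectivity in Theorem 1 hold for any true distribution. Accuracy degrades gradually when unimodality fails. If $p$ is within $\gamma$ of $\mathcal U$ and $\mathrm{TV}(q,p)\le\delta$, then Theorem 2 and the triangle inequality give
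$$\mathrm{TV}(R_{s/2}q,p)\le(s+2)\delta+(s+3)\gamma .$$
The layer also provides a diagnostic for a fitted model, because
$$\frac{\mathrm{TV}(R_{s/2}q,q)}{s+2}\le\min_{p\in\mathcal U}\mathrm{TV}(q,p)\le\mathrm{TV}(R_{s/2}q,q).$$

## 7 Conclusion and Limitations

The approach of [1] extends to every label graph, at a cost determined up to an additive constant by the largest minimal separator. A family of graphs admits continuous layers with uniformly bounded amplification, for all class sizes, exactly when its minimal separators are bounded.

**Limitations:** The results are theoretical, and we do not analyze gradient training through the layers. The consistency statement concerns our layer, not the original COPOC parameterization. The lower bounds are worst-case over inputs. The general characterization also varies the class sizes, although the grid example does not. Every node of a hierarchy is treated as a possible label. It remains open whether a total variation Lipschitz constant depending only on $s$ is achievable on all graphs.

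# APPENDIX

## A Theoretical Analysis

### A.1 Prediction Sets

**Proof of Lemma 1.** Start at a maximizer of $g$. Given a connected prefix, let $t$ be the largest remaining value. The set $\{g\ge t\}$ is connected and strictly contains the prefix. It therefore contains a remaining vertex adjacent to the prefix. This vertex has value $t$, and we append it. □

**Proof of Theorem 1.** For fixed $U$, scores are non-decreasing along the order, so $\hat S(x)$ is a connected prefix. Coverage is the usual split conformal guarantee [2, 3].

If $Y$ is drawn from $g_x$, its score is uniform on $[0,1]$. The true score distribution therefore satisfies $\mathbf P[A\le\tau]\ge\tau-\mathbb E\eta(X)$ for $\tau\in[0,1]$. Put
$$\tau_0=1-\alpha+\mathbb E\eta(X)+\tfrac1n+\sqrt{\tfrac{\log(1/\beta)}{2n}}.$$
If some $\alpha'(x)$ is positive, then $\tau_0<1$. By Hoeffding's inequality, with probability at least $1-\beta$, at least $n(1-\alpha)+1$ calibration scores are at most $\tau_0$. On this event $\hat\tau\le\tau_0$.

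The inclusion probabilities $\pi_v=\mathbf P_U[v\in\hat S(x)]$ fill the classes in decreasing order of density until they reach model probability $\hat\tau$. They thus minimize $\sum_v w_v\pi_v$ over $\pi\in[0,1]^{\mathcal C}$ subject to $\sum_v w_vg_x(v)\pi_v\ge\hat\tau$. The indicator of $S^{oracle}_{\alpha'(x)}(x)$ is feasible, since its model probability is at least $1-\alpha'(x)-\eta(x)=\tau_0$. □

### A.2 The General Layer

**Proof of Lemma 2.** Write $g=\mathrm{Rec}(L,H)$. Taking $a=v$ gives $g_v\ge L_v$, and $m_H(a,v)\le H_v$ gives $g_v\le H_v$. The set $\{g\ge t\}$ is the union of the components of $\{H\ge t\}$ that meet $\{L\ge t\}$. By (2), there is at most one such component. □

**Proof of Lemma 3.** The function $\mathrm{dist}$ is a minimum of finitely many linear functions, so each update is continuous and piecewise linear.

*Part (a).* Suppose that $\mathrm{dist}(z)=D$ before we visit $v$. As a function of $z_v$, the distance is $\min(d_1,d_2+z_v)$. Here $d_1\ge D$ is the least length of a path avoiding $v$, and $d_2$ is the least length of a path through $v$, not counting $v$. Either may be infinite. The new value of $z_v$ is
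$$D-\min(d_1,d_2)=(D-d_2)_+ .$$
This is the least non-negative value that keeps the distance equal to $D$, which proves (a).

If the new value is positive, then $v$ lies on a path of length exactly $D$. Later updates cannot change the length of this path, by (a). Hence **every vertex with $z_v>0$ lies on a shortest path for the final $z$.**

*Part (b).* A shortest path for $c$ has $c$-length $D$ and $z$-length at least $D$. Since $z\le c$, the two vectors agree on it.

*Part (c).* Let $d(v)$ be the least $z$-length of a path from $a$ to $v$, not counting $v$. Put $I_v=[d(v),d(v)+z_v)$. Along a shortest $a$–$b$ path, every prefix is shortest, so the intervals of its vertices partition $[0,D)$. In particular, every non-empty $I_v$ lies in $[0,D)$.

For $r\in[0,D)$, let $S_r=\{v:r\in I_v\}$. This set contains neither $a$ nor $b$. On any $a$–$b$ path, take the last vertex $v$ with $d(v)\le r$. It exists and differs from $b$, because $d(a)=0$ and $d(b)=D$. Its successor $u$ satisfies $r<d(u)\le d(v)+z_v$, so $v\in S_r$. Thus $S_r$ separates $a$ from $b$.

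Each $v\in S_r$ lies on a shortest path, and that path meets $S_r$ only at $v$. So $S_r$ is a minimal separator, and
$$\sum_vz_v=\int_0^D|S_r|\,dr\le sD.\qquad\square$$

**Proof of Theorem 2.**

*The output is well defined.* The left side of (3) is continuous and non-decreasing. The right side is continuous and strictly decreasing from $+\infty$ to $-\infty$. So $t^*$ exists and is unique. By (3), after the update,
$$\min(L_a,L_b)=t^*.\tag{4}$$
Throughout the construction, $L$ decreases and $H$ increases, so $L\le q\le H$.

If $D=0$, nothing changes. If $D>0$, then $t^*>0$ because $H\ge0$. By (4), $L$ therefore stays non-negative, and its positive entries stay positive.

By Lemma 3(b), the updated $H$ is at least $t^*$ on the interior of some $a$–$b$ path. It is at least $t^*$ at the endpoints because $H\ge L$. With (4), this establishes (2) for the current pair, and later updates preserve it. For equal or adjacent vertices, (2) follows from $L\le H$. By Lemma 2, $g$ is unimodal and $L\le g\le H$. In particular, $g\ge0$ and $\|g\|>0$.

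*Error bound.* Fix $p\in\mathcal U$ and let $\delta=\mathrm{TV}(q,p)$. The two potentials
$$\Phi_L=\|(L-p)_+\|,\qquad\Phi_H=\|(p-H)_+\|$$
start at $\delta$ and never increase. Each step falls into one of two cases.

**Case 1: $\min(p_a,p_b)\le t^*$.** Say $p_a\le t^*$. By (4), the updated $L_a$ is still at least $p_a$. So $\Phi_L$ falls by at least $\kappa D$.

**Case 2: $\min(p_a,p_b)>t^*$.** By unimodality, $p>t^*$ along some $a$–$b$ path $P$. If $v\in P$ and $z_v>0$, then $z_v\le c_v(t^*)$ shows that the updated $H_v$ is at most $t^*<p_v$. So $\Phi_H$ falls by at least $\sum_{v\in P}z_v$, which is at least $D$ by Lemma 3(a).

Let $D_1$ and $D_2$ be the sums of $D$ over the steps of the two kinds. At termination,
$$0\le\Phi_L\le\delta-\kappa D_1,\qquad0\le\Phi_H\le\delta-D_2.$$
Hence $D_1\le\delta/\kappa$ and $D_2\le\delta$. Lemma 3(c) and the update rule give
$$\|H-q\|\le s(D_1+D_2)\le(s+s/\kappa)\delta,$$
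$$\|q-L\|=2\kappa(D_1+D_2)\le(2\kappa+2)\delta.$$
Since $p$ and $q$ have the same mass,
$$\|(H-p)_+\|=\|H-q\|+\Phi_H\le\delta+sD_1+(s-1)D_2\le(s+s/\kappa)\delta,$$
$$\|(p-L)_+\|=\|q-L\|+\Phi_L\le\delta+\kappa D_1+2\kappa D_2\le(2\kappa+2)\delta.$$

Now let $r$ be either $p$ or $q$. If $\|g\|\ge1$, then $R_\kappa q\le H$, so $\mathrm{TV}(R_\kappa q,r)\le\|(H-r)_+\|$. If $\|g\|<1$, then $R_\kappa q\ge L$, so $\mathrm{TV}(R_\kappa q,r)\le\|(r-L)_+\|$. This proves the bound.

*Continuity.* The difference of the two sides of (3) is jointly continuous and piecewise linear in $(t,L,H)$, and strictly monotone in $t$. Its zero $t^*$ is therefore continuous and piecewise linear in $(L,H)$. Thinning and $\mathrm{Rec}$ have the same properties, and the order of the steps is fixed. Normalization is continuous because $\|g\|>0$.

*Running time.* There are fewer than $K^2$ steps. One shortest-path computation compares any given $t$ with $t^*$. Testing the values $H_v$ and the kink of the right side of (3) locates an interval containing $t^*$ on which that side and all $c_v$ are affine. Parametric search [29], applied to Dijkstra's algorithm, then finds $t^*$ exactly. Thinning takes $O(K)$ shortest-path computations, and $\mathrm{Rec}$ is a bottleneck-path computation.

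On each of its pieces, a step is a linear map of $(L,H)$ whose coefficients have bit length polynomial in that of $(G,w,\kappa)$. Bit lengths therefore stay polynomial through all the steps. □

### A.3 Lipschitz Layers

**Proof of Theorem 3.** We work on all of $\mathbb R^{\mathcal C}$. Define
$$X_{f,t}(C)=\sum_{v\in C}w_v(f_v-t),\qquad e_f(t)=\max_{C\text{ connected}}X_{f,t}(C),$$
$$\Delta(f)=\max_t\big[\|(f-t)_+\|-e_f(t)\big].$$
The bracket equals
$$\min_{C\text{ connected}}\Big[\sum_{v\in C}w_v(t-f_v)_++\sum_{v\notin C}w_v(f_v-t)_+\Big].$$
So $\Delta$ is 1-Lipschitz for $\|\cdot\|$ and vanishes exactly on unimodal vectors. The function $e_f$ is convex and piecewise linear. It decreases strictly until it reaches zero at $\max f$.

*Step 1: nested maximizers.* Call $t$ *admissible* for $f$ if $e_f(t)>\Delta(f)$. Any set $C'$ with $X_{f,t}(C')>\Delta(f)$ meets every maximizer $C$. Otherwise we would have
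$$X_{f,t}(C')+e_f(t)=X_{f,t}(C\cup C')\le\|(f-t)_+\|\le e_f(t)+\Delta(f).$$
In a tree, two intersecting connected sets have connected union and intersection. Since $X_{f,t}$ is additive, the maximizers at an admissible level are closed under union. Let $M_f(t)$ be the largest one. We claim that
$$f-t\le f'-t'\ \text{ and }\ e_f(t)>\max\{\Delta(f),\Delta(f')\}\quad\Longrightarrow\quad M_f(t)\subseteq M_{f'}(t').\tag{5}$$

To see this, put $M=M_f(t)$. We have $X_{f',t'}(M)>\Delta(f')$, so $t'$ is admissible for $f'$ and $M$ meets $M'=M_{f'}(t')$. Comparing $M$ with $M\cap M'$ gives $X_{f,t}(M\setminus M')\ge0$. Hence $X_{f',t'}(M\setminus M')\ge0$, and $M\cup M'$ is a maximizer for $(f',t')$. This proves (5). Taking $f'=f$ shows that $M_f(t)$ shrinks as $t$ grows.

*Step 2: the layer.* If all $t<T$ are admissible, put
$$F_f^T(v)=\sup\{t<T:v\in M_f(t)\}.$$
This vector is unimodal and non-decreasing in $T$. We have $M_f(t)=\mathcal C$ for very negative $t$, and $e_f'(t)=-w(M_f(t))$ at almost every admissible $t$. Integration gives
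$$\sum_vw_vF_f^T(v)=\sum_vw_vf_v-e_f(T).\tag{6}$$

For $c\ge1$, let $T_c(f)$ be the least $t$ with $e_f(t)=c\Delta(f)$, and define
$$Q_cf=F_f^{T_c(f)}+\frac{c\Delta(f)}{w(\mathcal C)}.$$
This map preserves mass, by (6), and has unimodal values. It fixes unimodal vectors, for which $T_c(f)=\max f$ and $M_f(t)=\{f\ge t\}$. If $f\in\mathcal P$, then $\Delta(f)\le1=e_f(0)$. So $T_1(f)\ge0$ and $Q_1f\ge0$. Thus $R=Q_1$ is a unimodal layer.

*Step 3: a local bound.* Fix $c>1$ and $f_0$ with $\Delta(f_0)>0$. Choose a box around $f_0$ in which $c\Delta(f)>\Delta(f')$ for all $f,f'$. Take $f\le f'$ in this box, and put
$$T=T_c(f),\qquad T'=T_c(f'),\qquad\rho=e_{f'}(T)-e_f(T)\ge0.$$
By (5), $F_f^T\le F_{f'}^T$. By (6),
$$\|F_{f'}^T-F_f^T\|=\|f'-f\|-\rho,$$
$$\|F_{f'}^T-F_{f'}^{T'}\|=|e_{f'}(T)-c\Delta(f')|\le\rho+c|\Delta(f)-\Delta(f')|.$$
Including the constant term of $Q_c$, we obtain
$$\|Q_cf-Q_cf'\|\le(1+2c)\|f-f'\|.\tag{7}$$
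For an unordered pair in the box, pass through the coordinatewise maximum. The two resulting distances add up to $\|f-f'\|$, so (7) still holds.

*Step 4: the global bound.* Let $f\to f_0$, where $f_0$ is unimodal. Then $\Delta(f)\to0$ and $T_c(f)\to\max f_0$. For every $t<\max f_0$ that is not a value of $f_0$, eventually $M_f(t)=\{f_0>t\}$. Hence $Q_cf\to f_0$, and $Q_c$ is continuous everywhere.

On a segment containing no unimodal vector, the local bound gives (7). On any other segment, cut at the first and last unimodal points. By continuity, (7) holds on the two outer pieces, and $Q_c$ fixes both cut points. So (7) holds globally. Finally, (6) gives $\|Q_cf-Q_1f\|\le2(c-1)\Delta(f)$. Letting $c\downarrow1$ yields the constant 3.

*Running time.* For each root, the largest maximizers among connected sets containing that root are nested in $t$, by the exchange argument of Step 1. So $e_f$ is the upper envelope of at most $K^2+1$ lines. Dynamic programming on the tree evaluates it and finds a maximizer at any $t$. Its breakpoints, and then $\Delta$, $T_1$ and $F_f^{T_1}$, can thus be computed in polynomial time. □

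**Proof of Theorem 4.** The pair $(z-h/2,z+h/2)$ satisfies (2), by the definition of $h\ge0$. By Lemma 2, $\Lambda z$ is unimodal and $\|\Lambda z-z\|_\infty\le h/2$.

The function $h$ is 2-Lipschitz and vanishes on unimodal vectors. So no unimodal vector is closer to $z$ than $h/2$. Both envelopes are 2-Lipschitz in $z$, and $\mathrm{Rec}$ is built from maxima and minima of their coordinates. Hence $\Lambda$ is 2-Lipschitz.

On the 4-cycle, take $z=(1,-1,1,-1)$. The vectors $2e_1,2e_3,-2e_2,-2e_4$ are unimodal and at distance 1 from $z$. A $\lambda$-Lipschitz retraction therefore sends $z$ to a vector $g$ with $g_1,g_3\ge2-\lambda$ and $g_2,g_4\le\lambda-2$. Unimodality requires $\max(g_2,g_4)\ge\min(g_1,g_3)$, so $\lambda\ge2$. □

### A.4 Lower Bounds

We use two published results.

**KKM lemma [25].** *Let $F_v$, $v\in S$, be closed subsets of the probability simplex on a finite set $S$. Suppose that every point $\sigma$ belongs to some $F_v$ with $\sigma_v>0$. Then the sets $F_v$ have a common point.*

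**Hardness of covering [28].** *For every $k\ge3$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $k$-uniform hypergraphs within the factor $k-1-\varepsilon$.*

**Proof of Theorem 5.** Suppose that $R$ is continuous and $\mathrm{amp}(R)<\lambda_0$. Fix $0<\theta\le1/k$. For $\sigma$ in the simplex on $S$, put
$$c_v=k-(k-1)\frac{\sigma_v}{\max_u\sigma_u}\in[1,k].$$
Let $f$ equal 1 on $A\cup B$, equal $1-\theta c_v$ at $v\in S$, and vanish elsewhere.

Choose $v^*$ maximizing $\sigma_v$, so that $c_{v^*}=1$. Let $u$ be obtained from $f$ by raising its value at $v^*$ to 1. Every vertex of $S$ is adjacent to both $A$ and $B$, by minimality of $S$. Hence $u$ is unimodal.

Put $Z=\|u\|=\|f\|+\theta$, $q=f/\|f\|$ and $p=u/Z$. Since $q\ge f/Z$, we have $\mathrm{TV}(q,p)\le\theta/Z$. The vector $g=Z\cdot Rq$ depends continuously on $\sigma$ and satisfies
$$\|(g-u)_+\|=\|(u-g)_+\|<\lambda_0\theta.\tag{8}$$

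Let $y=\max_{v\in S}g_v$. Every path from $A$ to $B$ meets $S$, and $g$ is unimodal. So $g\le y$ throughout at least one of $A$ and $B$. By (8),
$$1-y<\lambda_0\theta/N.\tag{9}$$

The closed sets $F_v=\{\sigma:g_v=y\}$ cover the simplex. Suppose that $\sigma\in F_v$ and $\sigma_v=0$. Then $u_v=1-k\theta$, and (8) gives $y-1+k\theta<\lambda_0\theta$. Adding (9) yields $k<\lambda_0+\lambda_0/N$. This is impossible, since $\lambda_0\le\min(k-1,N)$.

The KKM lemma therefore applies, and gives a point $\sigma$ at which $g=y$ on all of $S$. At the $k-1$ vertices of $S$ other than $v^*$, we have $u\le1-\theta$. So (8) gives
$$y-1+\theta<\lambda_0\theta/(k-1).$$
Adding (9) gives $\theta<\theta$, a contradiction.

For the last assertion, the lower bound is trivial if $s=1$. Otherwise, take $k=s$ and let the class sizes on $A\cup B$ tend to infinity. The upper bound is Theorem 2. □

**Proof of Theorem 6.** Take a $k$-uniform hypergraph with $n$ nodes, $m\ge2$ edges and minimum cover size $\tau$. Form a graph $G$ with a clique on the nodes and one further label for each hyperedge, adjacent to its $k$ nodes. Give the nodes size 1 and the hyperedge labels size $W>\lambda n$.

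After a minimal separator is deleted, at most one component meets the clique. One of the two separated components is therefore a single hyperedge label, and the separator lies in its neighborhood. Thus $s(G)\le k$.

Let $q$ be the uniform density on the hyperedge labels. Let $p$ be the uniform density on these labels together with a minimum cover. The support of $p$ is connected, so $p\in\mathcal U$. With $Z=mW+\tau$, we have $\mathrm{TV}(q,p)=\tau/Z$.

On input $q$, the assumed algorithm returns $g\in\mathcal U$ with $\mathrm{TV}(g,p)\le\lambda\tau/Z$. Every hyperedge label $e$ then satisfies $W(1/Z-g_e)\le\lambda\tau/Z$. Hence
$$t:=\min_eg_e\ge\frac{1-\lambda n/W}{Z}.$$

The set $\{g\ge t\}$ is connected and contains all the hyperedge labels, which are pairwise non-adjacent. Its nodes therefore form a vertex cover $T$. Moreover,
$$t\,|T|\le\sum_{v\in T}g_v\le\sum_{v\in T}p_v+\frac{\lambda\tau}{Z}\le\frac{(1+\lambda)\tau}{Z}.$$
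So $|T|\le(1+\lambda)\tau/(1-\lambda n/W)$. Since $1+\lambda<k-1$, taking $W$ to be a large constant multiple of $n$ gives a polynomial-time approximation within a constant factor below $k-1$. By [28], P = NP. □
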